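\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\BB}{\mathbb{B}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\eps}{\epsilon}
\newcommand{\pr}{\operatorname{pr}}
\newcommand{\cov}{\operatorname{cov}}

\title{Sharp Sieve Constants for Gaussian Processes\\ under Log-Concave Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A constrained Gaussian process (CGP) is a Gaussian process reweighted by a log-concave constraint likelihood. \citet{liu} asserts that, when the small-ball exponent at radius $\eps_n$ is at most $n\eps_n^2$, a CGP has a sieve that misses mass at most $e^{-Cn\eps_n^2}$ and has entropy at most $2Cn\eps_n^2$ at radius $2\eps_n$. We determine how far the two constants $2$ can be lowered, taking the small-ball exponent to be that of the unconstrained process. At radius $r\eps_n$ with $r>1$, the smallest entropy constant valid for all CGPs and all $C\ge1$, allowing an additive term that depends only on $r$, is an explicit number $L(r)$. It satisfies $L(2)\approx1.604$ and $L(r)\sim1/(r-1)$ as $r\downarrow1$. One smooth stationary process shows, along a subsequence, that no smaller constant works, and that no constant works for $r\le1$. The upper bound comes from a reverse hypercontractive inequality for even log-concave functions. The same method shows that, for a centered Gaussian measure on a separable Banach space, the expected exponent of a ball of radius $\eps$ around a draw from the measure is at most $4/3$ times the exponent of the centered ball of radius $\eps/\sqrt2$. The factor $4/3$ is optimal, and this sharpens a theorem of Dereich and Lifshits.
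\end{abstract}

\section{The Idea}

A sieve for a prior is a set that carries almost all of the mass and can be covered by few balls. Our goal is to find the size of the best sieve that a small-ball probability guarantees, for a Gaussian process with or without constraints.

Let $\mu$ be a centered Gaussian measure on a separable Banach space $\BB$, and let $\|\cdot\|$ be a continuous seminorm on $\BB$, for example its norm. Unless stated otherwise, balls are closed and refer to $\|\cdot\|$. The small-ball exponent is
\[
\varphi(\eps)=-\log\mu(\|g\|\le\eps).
\]
By a constrained Gaussian process (CGP) built on $\mu$ we mean a probability measure
\begin{equation}\label{eq:cgp}
P(dg)=\frac{f(g)}{E_\mu f}\,\mu(dg),
\end{equation}
where the weight $f:\BB\to[0,1]$ is upper semicontinuous and log-concave, and $E_\mu f>0$. In the model of \citet{liu}, $f$ is a product of probit functions of affine functionals of $g$. Hard constraints, where $f$ is the indicator of a closed convex set, are also included, as is the Gaussian process itself, where $f\equiv1$.

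Suppose that $\varphi(\eps_n)\le n\eps_n^2$ and $C\ge1$. Besides a prior mass condition (I), the contraction theory of \citet{ggv} asks for a set $B_n$ such that
\begin{align}
P(g\notin B_n)&\le e^{-Cn\eps_n^2},\tag{II}\label{II}\\
\log N(r\eps_n,B_n,\|\cdot\|)&\le L\,Cn\eps_n^2,\tag{III}\label{III}
\end{align}
where $N$ denotes the covering number. The standard constants for a Gaussian prior are $(r,L)=(3,6)$ \citep[Theorem 2.1]{vv}. Theorem 1 of \citet{liu} asserts the much smaller pair $(2,2)$ for a CGP. We find the boundary of the set of pairs $(r,L)$ that hold for all CGPs.

Those two papers build $B_n$ from a ball of the reproducing kernel Hilbert space (RKHS). We instead use a union of balls with random centers
\[
m+\sqrt{s}\,g_1,\ \dots,\ m+\sqrt{s}\,g_N,\qquad m=E_Pg,\qquad g_i\stackrel{\rm iid}{\sim}\mu .
\]
This is Shannon's random coding, which \citet{dfms} used for Gaussian measures with $s=1$. The constraints enter only through the mean $m$. The main task is to bound the chance that one such ball captures a draw from $P$, and to choose $s$ so that the bound is sharp.

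\subsection{Negative Moments of the Capture Probability}

Call a pair $(a,b)$ \emph{admissible} if $a>0$ and $1\le b\le a+1$. For such a pair define $r(a,b)>0$ and $s(a,b)$ by
\begin{equation}\label{eq:rs}
r(a,b)^2=\Big(1+\frac1a\Big)^{a+1}\Big(1-\frac1b\Big)^{b-1},
\qquad
s(a,b)=1+\frac1a-r(a,b)^2\Big(1-\frac1b\Big),
\end{equation}
with $0^0=1$. Since $(1-1/x)^x$ is strictly increasing on $[1,\infty)$,
\begin{equation}\label{eq:order}
r(a,b)^2\Big(1-\frac1b\Big)=\frac{(1-1/b)^b}{\{1-1/(a+1)\}^{a+1}}\le1,
\end{equation}
with equality only if $b=a+1$. In particular $s(a,b)>0$.

\begin{theorem}[Negative Moments under a CGP]\label{thm:moment}
Let $P$ be a CGP built on $\mu$, with mean $m$. Let $(a,b)$ be admissible, and write $r=r(a,b)$ and $s=s(a,b)$. For $\eps>0$ put $p(x)=\mu\{g':\|x-\sqrt s\,g'\|\le r\eps\}$. Then
\[
a\log E_P\big\{p(g-m)^{-1/a}\big\}\le b\,\varphi(\eps).
\]
\end{theorem}
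\begin{proof}
See Section \ref{sec:pf-moment}.
\end{proof}

The closest earlier result is the improved reverse hypercontractivity of \citet[Theorem 1.5]{nt24}. For $P=\mu$ it gives the edge $b=a+1$ of Theorem \ref{thm:moment}, where $s=r^2-1$. Their inequality holds for all even functions, and its range of exponents is optimal in that class. The best constant in (\ref{III}) is attained at a pair with $b<a+1$, and we use log-concavity to reach such pairs. Our proof takes from their paper the idea of combining the Cram\'er--Rao and Brascamp--Lieb inequalities along a heat flow. We run three heat flows at once, with speeds set by a differential equation. Inequalities of this type can also be approached by Gaussian saturation \citep[Theorem 2.4]{nt25}, which we do not use. The passage from $\mu$ to $P$ uses the convex comparison theorem of \citet{harge}.

\section{Randomly Centered Small Balls}

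When the centers are drawn from $\mu$ itself, the natural quantity is the random small-ball exponent
\[
\ell_\eps(g)=-\log\mu\{g':\|g-g'\|\le\eps\},\qquad g\sim\mu,
\]
which governs the error of random quantization \citep{dl}. Our method determines its mean within a factor $4/3$, with no regularity assumption on $\varphi$.

\begin{theorem}[Random Small-Ball Exponent]\label{thm:random}
For every centered Gaussian measure $\mu$ on $\BB$ and every $\eps>0$,
\[
\varphi(\eps/\sqrt2)\le E_\mu\ell_\eps\le
\min\Big\{\frac43\,\varphi(\eps/\sqrt2),\ \varphi(\eps/\sqrt e)\Big\}.
\]
Neither $4/3$ nor $\sqrt e$ can be replaced by a smaller universal constant.
\end{theorem}
\begin{proof}
See Section \ref{sec:pf-moment}.
\end{proof}

The lower bound is due to \citet[Corollary 4.4]{dl}. Their upper bound is $\{2+o(1)\}\varphi(\eps/2)$ as $\eps\to0$, under a doubling condition on $\varphi$. When $\varphi(\eps)\sim c\,\eps^{-\gamma}$, their two bounds differ by a factor $2^{1+\gamma/2}$, whereas those of Theorem \ref{thm:random} differ by at most $4/3$. For example, for Brownian motion in the supremum norm they show that $\eps^2\ell_\eps$ converges almost surely and in mean to a constant $\mathcal K$ between $2\mathcal K_0$ and $8\mathcal K_0$, where $\mathcal K_0=\lim\eps^2\varphi(\eps)$. Theorem \ref{thm:random} gives
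\[
2\mathcal K_0\le\mathcal K\le\tfrac83\,\mathcal K_0 .
\]

\section{Sieves for Posterior Concentration}

\subsection{The Sieve Constant}

To compare upper and lower bounds, we measure the entropy of the best sieve in units of the small-ball exponent.

\begin{definition}[Sieve constant]
Let $H_P(\delta,t)$ be the logarithm of the smallest number of balls of radius $\delta$ whose union has $P$-probability at least $1-e^{-t}$. For $r,C>0$, the \textbf{sieve constant} is
\[
L(r,C)=\sup\ \limsup_{\eps\to0}\frac{H_P\{r\eps,\,C\varphi(\eps)\}}{\varphi(\eps)},
\]
where the supremum is over all $\BB$, $\|\cdot\|$, $\mu$ and $f$ as in (\ref{eq:cgp}) such that $\varphi(\eps)\to\infty$ as $\eps\to0$. We write $L(r)=L(r,1)$.
\end{definition}

\subsection{Upper Bound for General CGP Prior}

\begin{theorem}[Sieve for a CGP]\label{thm:upper}
For every CGP $P$ built on $\mu$, every admissible $(a,b)$, and all $\eps,t>0$,
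\[
H_P\{r(a,b)\,\eps,\ t\}\le b\,\varphi(\eps)+at+\max\{0,\log(1/a)\}.
\]
\end{theorem}
\begin{proof}
See Section \ref{sec:pf-upper}.
\end{proof}

The bound does not involve $f$, so the number and sharpness of the constraints may grow with $n$ in any way. By comparison, transferring a Gaussian sieve through the inequality $P\le\mu/E_\mu f$ adds $\log(1/E_\mu f)$ to $t$.

The choice $a=b=1$ gives $r=2$ and
\[
H_P(2\eps,t)\le\varphi(\eps)+t .
\]
This proves (\ref{II}) and (\ref{III}) with $(r,L)=(2,2)$. The argument in \citet{liu} does not establish that pair when the RKHS is infinite-dimensional, because it takes $B_n$ inside the RKHS, which is then a null set.

\subsection{Lower Bound and the Exact Constant}

For $x>0$ put $I(x)=(x-1-\log x)/2$, and let $\TT=\RR/\mathbb Z$. A single process supplies all of our lower bounds on $L(r,C)$, and constraining it does not help.

\begin{theorem}[A Least Favorable Process]\label{thm:lower}
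There is a centered stationary Gaussian process on $\TT$, with infinitely differentiable paths and law $\mu$, that has the following property. Let $\BB=C^k(\TT)$ for an integer $k\ge0$, and let $\|\cdot\|$ be the $L^2$ norm. Let $P$ be a CGP built on $\mu$ whose weight is bounded away from zero on a nonempty open subset of $\BB$. For $0<v<1<u$ there are radii $\delta_j\downarrow0$ with $\varphi(\delta_j)\to\infty$ such that, for every $r>0$,
\[
\liminf_{j\to\infty}\frac{H_P\{r\delta_j,\,C\varphi(\delta_j)\}}{\varphi(\delta_j)}
\ge\frac{1}{2I(v)}\log\frac{u}{r^2v},
\qquad\text{where } C=\frac{I(u)}{I(v)} .
\]
\end{theorem}
\begin{proof}
See Section \ref{sec:pf-lower}.
\end{proof}

The condition on the weight holds for every finite product of probit functions of continuous affine functionals. It also holds for every hard convex constraint with nonempty interior.

Theorems \ref{thm:upper} and \ref{thm:lower} meet at $u=1+1/a$ and $v=1-1/b$. For $r>1$ define $C_r=I(r^2)/I(r^{-2})$. Then $C_r>1$, because $x-1/x>2\log x$ for $x>1$.

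\begin{theorem}[Value of the Sieve Constant]\label{thm:exact}
\leavevmode
\begin{enumerate}
\item[(i)] If $r\le1$, then $L(r,C)=\infty$ for every $C>0$.
\item[(ii)] If $r>1$ and $0<C\le C_r$, and in particular if $r>1$ and $C=1$, then
\[
L(r,C)=\min\{\,b+aC:\ (a,b)\text{ admissible},\ r(a,b)=r\,\}.
\]
\item[(iii)] If $r>1$ and $C>C_r$, then
\[
\frac14\cdot\frac{r^2+C}{r^2-1}\le L(r,C)\le\frac{r^2+C}{r^2-1}.
\]
\end{enumerate}
Moreover, $L(r)\sim1/(r-1)$ as $r\downarrow1$, and $L(r)\to1$ as $r\to\infty$.
\end{theorem}

The constant $L$ in (\ref{III}) must serve all $C\ge1$, and $C=1$ is the worst case. Parts (i) and (ii) therefore determine the best constant at every radius.

\begin{corollary}[Optimal Constants in (\ref{II}) and (\ref{III})]\label{cor:main}
For each $r>1$ there is a number $c_r$ with the following property. For every CGP, every $C\ge1$ and every $\eps_n$ with $\varphi(\eps_n)\le n\eps_n^2$, some closed set $B_n$ satisfies (\ref{II}) and
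\[
\log N(r\eps_n,B_n,\|\cdot\|)\le L(r)\,Cn\eps_n^2+c_r .
\]
Conversely, let $r>1$ and $L<L(r)$, or let $r\le1$ and $L<\infty$. For the Gaussian process of Theorem \ref{thm:lower} there is a sequence $\eps_n\to0$ with $\varphi(\eps_n)\le n\eps_n^2$ such that, for infinitely many $n$, no set satisfies (\ref{II}) and (\ref{III}) with $C=1$. This remains so if a constant is added to the right side of (\ref{III}).
\end{corollary}
\begin{proof}[Proof of Theorem \ref{thm:exact} and Corollary \ref{cor:main}]
See Section \ref{sec:pf-exact}.
\end{proof}

Evaluating the minimum in part (ii) numerically gives the following rounded values.
\[
\begin{array}{c|cccc}
r&1.1&1.5&2&3\\\hline
L(r)&10.5&2.56&1.604&1.183
\end{array}
\]
Thus the constant $6$ of \citet{vv} can be lowered to $L(3)$, and the constant $2$ of \citet{liu} to $L(2)$, and neither can go further. The radius can be any multiple of $\eps_n$ larger than one, although $\varphi$ is controlled only at the single point $\eps_n$. These results concern the entropy of a set of high probability. The relation between $\varphi$ and the entropy of the RKHS unit ball is studied by \citet{kl} and \citet{mourtada}.

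The concentration function of \citet{liu} can also be read with $\varphi_P(\eps)=-\log P(\|g\|\le\eps)$ in place of $\varphi(\eps)$. Since $\varphi\le\varphi_P+\log(1/E_\mu f)$, the upper bound of Corollary \ref{cor:main} holds under that reading with an additive constant that also depends on $E_\mu f$. The converse is unchanged, because it holds for $f\equiv1$ and the target $g^*=0$, which meets the feasibility condition of that paper.

Three limits of the results should be noted. They do not address the prior mass condition (I), and they sharpen the constants of a sieve rather than the order of a contraction rate. The lower bound is a worst case over kernels, so a particular kernel may admit a smaller sieve. Finally, for an individual $C>C_r$ we have determined $L(r,C)$ only within a factor of $4$.

\begin{thebibliography}{99}

\bibitem[Brascamp and Lieb(1976)]{bl}
Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{J. Funct. Anal.} \textbf{22}, 366--389.

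\bibitem[Dereich et al.(2003)]{dfms}
Dereich, S., Fehringer, F., Matoussi, A. and Scheutzow, M. (2003). On the link between small ball probabilities and the quantization problem for Gaussian measures on Banach spaces. \emph{J. Theoret. Probab.} \textbf{16}, 249--265.

\bibitem[Dereich and Lifshits(2005)]{dl}
Dereich, S. and Lifshits, M. A. (2005). Probabilities of randomly centered small balls and quantization in Banach spaces. \emph{Ann. Probab.} \textbf{33}, 1397--1421.

\bibitem[Ghosal et al.(2000)]{ggv}
Ghosal, S., Ghosh, J. K. and van der Vaart, A. W. (2000). Convergence rates of posterior distributions. \emph{Ann. Statist.} \textbf{28}, 500--531.

\bibitem[Harg\'e(2004)]{harge}
Harg\'e, G. (2004). A convex/log-concave correlation inequality for Gaussian measure and an application to abstract Wiener spaces. \emph{Probab. Theory Related Fields} \textbf{130}, 415--440.

\bibitem[Kuelbs and Li(1993)]{kl}
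Kuelbs, J. and Li, W. V. (1993). Metric entropy and the small ball problem for Gaussian measures. \emph{J. Funct. Anal.} \textbf{116}, 133--157.

\bibitem[Liu(2019)]{liu}
Liu, J. Z. (2019). Gaussian process regression and classification under mathematical constraints with learning guarantees. arXiv preprint, April 2019.

\bibitem[Mourtada(2026)]{mourtada}
Mourtada, J. (2026). Quantitative characterization of Gaussian small ball probabilities. arXiv:2611.17071.

\bibitem[Nakamura and Tsuji(2024)]{nt24}
Nakamura, S. and Tsuji, H. (2024). The functional volume product under heat flow. arXiv:2401.00427.

\bibitem[Nakamura and Tsuji(2025)]{nt25}
Nakamura, S. and Tsuji, H. (2025). The Gaussian correlation inequality for centered convex sets and the case of equality. arXiv:2504.04337.

\bibitem[Pr\'ekopa(1973)]{prekopa}
Pr\'ekopa, A. (1973). On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)} \textbf{34}, 335--343.

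\bibitem[van der Vaart and van Zanten(2008)]{vv}
van der Vaart, A. W. and van Zanten, J. H. (2008). Rates of contraction of posterior distributions based on Gaussian process priors. \emph{Ann. Statist.} \textbf{36}, 1435--1463.

\end{thebibliography}

\appendix

\section{Derivation}

\subsection{Standard Facts}

Throughout, $Z$ and $Z'$ are independent standard Gaussian vectors in $\RR^d$, $|\cdot|$ is the Euclidean norm, and $\gamma_t$ is the density of $\sqrt t\,Z$. Convolution with $\gamma_0$ is the identity. We use the following facts.
\begin{itemize}
\item \emph{Pr\'ekopa's theorem.} Marginals of log-concave functions on Euclidean space are log-concave \citep{prekopa}.
\item \emph{Brascamp--Lieb inequality.} If $Y$ has a smooth density $e^{-\Psi}$ with $\nabla^2\Psi$ positive definite, then $\operatorname{var}F(Y)\le E\{\nabla F^\top(\nabla^2\Psi)^{-1}\nabla F\}(Y)$ for smooth square-integrable $F$ \citep[Theorem 4.1]{bl}.
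\item \emph{Cram\'er--Rao inequality.} If $X$ has a smooth, strongly log-concave density $e^{-\Psi}$ with $\nabla^2\Psi$ bounded, then $E\nabla^2\Psi(X)\succeq\cov(X)^{-1}$.
\item \emph{Harg\'e's inequality.} If $X$ has a log-concave density with respect to the law of $Z$, then $EF(X-EX)\le EF(Z)$ for every convex $F:\RR^d\to[0,\infty)$ \citep[Theorem 1.1]{harge}.
\item \emph{Cram\'er's theorem.} For $0<v<1$, $\log\pr(|Z|^2\le vd)=-d\,I(v)+o(d)$ as $d\to\infty$.
\end{itemize}

\subsection{Derivation for the Three Heat Flows}\label{sec:flow}

Fix $b\ge1$ and $q\ge0$. Let $U:\RR^d\to\RR$ be even, convex and smooth, with bounded derivatives of every positive order. For $t_1,t_2,t_3\ge0$ define
\[
W=-b\log\big(e^{-U/b}*\gamma_{t_1}\big),\qquad
V=-\log\big(e^{-W}*\gamma_{t_2}\big),\qquad
J(t_1,t_2,t_3)=\frac1q\log Ee^{qV(\sqrt{t_3}Z)},
\]
with $J=EV(\sqrt{t_3}Z)$ when $q=0$.

The functions $W$ and $V$ are even, and they are convex by Pr\'ekopa's theorem. Bounds of the form $|\partial^\kappa F|\le c_\kappa F$ are preserved by convolution. Hence the derivatives of $W$ and $V$ of each positive order are bounded, uniformly in $t_1$ and $t_2$. It follows that $J$ is continuous in $(b,q,t_1,t_2,t_3)$, and that we may differentiate under the integral sign when $t_1,t_2,t_3>0$.

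Let $t_1,t_2,t_3>0$. Let $Y$ have density proportional to $e^{qV}\gamma_{t_3}$. Given $Y=y$, let $X$ have density proportional to $e^{-W(x)}\gamma_{t_2}(x-y)$. Put
\[
\alpha_1=E\Delta W(X),\quad \alpha_2=E|\nabla W(X)|^2,\quad
\beta_1=E\Delta V(Y),\quad \beta_2=E|\nabla V(Y)|^2 .
\]

First derive the partial derivatives of $J$. The heat equation gives
\[
2\partial_{t_1}W=\Delta W-|\nabla W|^2/b,\qquad
2\partial_{t_2}V=\Delta V-|\nabla V|^2 .
\]
Applying $\partial_{t_1}$ and $\Delta$ to the identity $e^{-V}=e^{-W}*\gamma_{t_2}$ gives
\[
\partial_{t_1}V(Y)=E\{\partial_{t_1}W(X)\mid Y\},\qquad
(\Delta V-|\nabla V|^2)(Y)=E\{(\Delta W-|\nabla W|^2)(X)\mid Y\}.
\]
Therefore
\begin{equation}\label{eq:partials}
2\partial_{t_1}J=\alpha_1-\alpha_2/b,\qquad
2\partial_{t_2}J=\alpha_1-\alpha_2=\beta_1-\beta_2,\qquad
2\partial_{t_3}J=\beta_1+q\beta_2,
\end{equation}
where the last formula follows from $2\partial_tEF(\sqrt t\,Z)=E\Delta F(\sqrt t\,Z)$.

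Now derive bounds in terms of the eigenvalues $h_1,\dots,h_d$ of $Q=\nabla^2V(Y)$. Differentiating the Gaussian kernel twice gives
\[
Q=t_2^{-1}\mathrm{Id}-t_2^{-2}\cov(X\mid Y).
\]
Together with the convexity of $V$, this shows that $0\le h_i<1/t_2$. The Cram\'er--Rao inequality for the law of $X$ given $Y$ yields
\[
E\{\nabla^2W(X)\mid Y\}\succeq\cov(X\mid Y)^{-1}-t_2^{-1}\mathrm{Id}=Q(\mathrm{Id}-t_2Q)^{-1}.
\]
If $qt_3\le t_2$, the negative log-density of $Y$ has the positive definite Hessian $t_3^{-1}\mathrm{Id}-qQ$. Also $E\nabla V(Y)=0$, because $V$ is even. We may then bound $\beta_2$ by applying the Brascamp--Lieb inequality to each partial derivative of $V$ and summing. As a result, for $qt_3\le t_2$,
\begin{equation}\label{eq:bounds}
\alpha_1\ge E\sum_i\frac{h_i}{1-t_2h_i},\qquad
\beta_1=E\sum_ih_i,\qquad
\beta_2\le E\sum_i\frac{t_3h_i^2}{1-qt_3h_i}.
\end{equation}

\section{Proof}

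\subsection{Proof for Theorems \ref{thm:moment} and \ref{thm:random}}\label{sec:pf-moment}

Both upper bounds reduce to a statement in finite dimensions, whose proof is deferred to Section \ref{sec:pf-lemma}.

\begin{lemma}[Gaussian measure of a randomly shifted convex body]\label{lem:key}
Let $K\subset\RR^d$ be a closed, symmetric, convex set with nonempty interior.
\begin{enumerate}
\item[(a)] If $(a,b)$ is admissible, $r=r(a,b)$ and $s=s(a,b)$, then
\[
E\big\{\pr(Z+\sqrt s\,Z'\in rK\mid Z)^{-1/a}\big\}\le\pr(Z\in K)^{-b/a}.
\]
\item[(b)] If $(b,r)=(4/3,\sqrt2)$ or $(b,r)=(1,\sqrt e)$, then
\[
-E\log\pr(Z+Z'\in rK\mid Z)\le-b\log\pr(Z\in K).
\]
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:moment}]
\leavevmode
\begin{itemize}
\item First pass to finite dimensions. By separability and the Hahn--Banach theorem, there are continuous linear functionals $\pi_i$ with $\|x\|=\sup_i|\pi_i(x)|$. Put $\|x\|_j=\max_{i\le j}|\pi_i(x)|$, and define $p_j$ as $p$ with $\|\cdot\|_j$ in place of $\|\cdot\|$. Then $p_j\downarrow p$ pointwise.

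Fix $j$, and let $d$ be the rank of the covariance matrix of $(\pi_1,\dots,\pi_j)$ under $\mu$. We may assume $d\ge1$, since otherwise $p_j(g-m)=1$ almost surely. Choose a continuous linear map $T:\BB\to\RR^d$ and a matrix $M$ such that $Tg$ is standard Gaussian under $\mu$ and $(\pi_i(g))_{i\le j}=MTg$ on a closed subspace of full $\mu$-measure. This subspace also carries $P$, and so it contains $m$. With $K=\{z:\max_i|(Mz)_i|\le\eps\}$, we have $P$-almost surely
\[
p_j(g-m)^{-1/a}=F(Tg-Tm),\qquad F(z)=\pr(z+\sqrt s\,Z'\in rK)^{-1/a}.
\]
The function $F$ is finite. It is convex, because it is a negative power of a function that is log-concave by Pr\'ekopa's theorem.

\item Now show that under $P$ the vector $Tg$ has a log-concave density with respect to the law of $Z$. Under $\mu$ write $g=STg+g^\perp$, where $S:\RR^d\to\BB$ is linear and $g^\perp$ is Gaussian and independent of $Tg$. The density is proportional to $z\mapsto Ef(Sz+g^\perp)$. The function $-\log f$ is nonnegative, convex and lower semicontinuous, so it is the supremum of countably many continuous affine functions. Hence $f$ is a decreasing limit of log-concave functions, bounded by one, each depending on finitely many continuous linear functionals. Pr\'ekopa's theorem applies to each of them, and log-concavity passes to the limit.

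\item Finally,
\[
E_P\big\{p_j(g-m)^{-1/a}\big\}\le EF(Z)\le\mu(\|g\|_j\le\eps)^{-b/a}\le e^{b\varphi(\eps)/a},
\]
where the first inequality is Harg\'e's, the second is Lemma \ref{lem:key}(a), and the third holds because $\|\cdot\|_j\le\|\cdot\|$. Monotone convergence as $j\to\infty$ completes the proof.\qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:random}]
The upper bounds hold for each $\|\cdot\|_j$ by Lemma \ref{lem:key}(b), and hence for $\|\cdot\|$ by monotone convergence. As in \citet{dl}, the lower bound follows from Jensen's inequality, since $g-g'$ has the law of $\sqrt2\,g$. It remains to show that the constants are optimal.
\begin{itemize}
\item For $4/3$, take $g=Z$ in $\RR^d$ with the Euclidean norm, and $\eps^2=2(1-\eta)d$ with $0<\eta<1$. For $\kappa>0$, Markov's inequality gives
\[
\pr(|z-Z'|\le\eps)\le e^{\kappa\eps^2/2}(1+\kappa)^{-d/2}\exp\Big\{-\frac{\kappa|z|^2}{2(1+\kappa)}\Big\}.
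\]
With $\kappa=2\eta/3$ we obtain
\[
E_\mu\ell_\eps\ge\frac d2\Big\{\log(1+\kappa)+\frac{\kappa}{1+\kappa}-2\kappa(1-\eta)\Big\}
\ge\frac d2\Big(2\kappa\eta-\frac{3\kappa^2}2\Big)=\frac{d\eta^2}3 .
\]
By Cram\'er's theorem, $\varphi(\eps/\sqrt2)\sim d\,I(1-\eta)$ as $d\to\infty$. Since $I(1-\eta)\sim\eta^2/4$ as $\eta\to0$, no factor below $4/3$ is possible.

\item For $\sqrt e$, take $d=1$ and let $\eps\to0$. Bounding the density on $[z-\eps,z+\eps]$ by its maximum gives
\[
E_\mu\ell_\eps\ge\log\frac{\sqrt{2\pi}}{2\eps}+\frac12E(|Z|-\eps)_+^2=\log\frac{\sqrt{2\pi}}{2\eps}+\frac12+o(1).
\]
On the other hand, $\varphi(\eps/r)=\log\{\sqrt{2\pi}/(2\eps)\}+\log r+o(1)$. Thus $E_\mu\ell_\eps\le\varphi(\eps/r)$ for all $\eps$ forces $r\ge\sqrt e$.\qedhere
\end{itemize}
\end{proof}

\subsection{Proof for Theorem \ref{thm:upper}}\label{sec:pf-upper}

\begin{proof}
Let $r$, $s$, $m$ and $p$ be as in Theorem \ref{thm:moment}. Let $B$ be the union of the balls of radius $r\eps$ with centers $m+\sqrt s\,g_i$, where $g_1,\dots,g_N$ are independent draws from $\mu$. Averaging over the centers,
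\[
E\,P(g\notin B)=E_P\{1-p(g-m)\}^N
\le E_P\{eaN\,p(g-m)\}^{-1/a}
\le\Big\{\frac{e^{b\varphi(\eps)}}{eaN}\Big\}^{1/a},
\]
where the first inequality uses $(1-p)^N\le e^{-Np}$ and $\sup_{x>0}x^{1/a}e^{-x}=(ea)^{-1/a}$, and the second is Theorem \ref{thm:moment}.

Put $y=e^{b\varphi(\eps)+at}\max(1,1/a)$ and $N=\lceil y/2\rceil$. The right side is then at most $e^{-t}$, so some choice of centers has $P(g\notin B)\le e^{-t}$. Since $y\ge1$, we have $N\le y$.
\end{proof}

\subsection{Proof for Theorem \ref{thm:lower}}\label{sec:pf-lower}

\begin{proof}
\leavevmode
\begin{itemize}
\item First construct the process. Put $d_0=1$, $d_j=2^{3^j}$ for $j\ge1$, and $\sigma_j=\exp(-\sqrt{d_j})$. Let $\mathcal E_0$ be the constant functions. For $j\ge1$, let $\mathcal E_j$ be spanned by the sines and cosines at the first $d_j/2$ positive integer frequencies not yet used. Define
\[
g=\sum_{j\ge0}g^{(j)},\qquad g^{(j)}=\sigma_jd_j^{-1/2}Z_j,
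\]
where the $Z_j$ are independent standard Gaussian vectors in $\mathcal E_j$ for the $L^2$ inner product.

The process is stationary, because the sine and cosine at each frequency have the same variance. The frequencies in $\mathcal E_j$ are at most $d_j$, so the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:bern}
\|x\|_{C^k}\le c_k\,d_j^{k+1/2}\|x\|\qquad(x\in\mathcal E_j).
\end{equation}
Since $\sum_jd_j^{k+1/2}\sigma_j<\infty$, the series converges almost surely in every $C^k(\TT)$. Its law has full support there, because its RKHS contains all trigonometric polynomials.

\item Now put $\delta_j=\sigma_j\sqrt v$ and show that
\begin{equation}\label{eq:phi}
\varphi(\delta_j)=d_jI(v)+o(d_j).
\end{equation}
The lower bound on $\varphi(\delta_j)$ follows from $\|g\|\ge\|g^{(j)}\|$ and Cram\'er's theorem.

For the upper bound, fix $0<v'<v$ and put $\eta=(v-v')/2$ and $D_j=\sum_{i<j}d_i=O(d_j^{1/3})$. We have $\|g\|\le\delta_j$ on the intersection of three independent events. The first is $\|g^{(j)}\|^2\le v'\sigma_j^2$, which has log-probability $-d_jI(v')+o(d_j)$. The second is $\sum_{i>j}\|g^{(i)}\|^2\le\eta\sigma_j^2$, whose probability tends to one by Markov's inequality. The third is that each of the $D_j$ Fourier coefficients in the earlier blocks has absolute value at most $\sigma_j(\eta/D_j)^{1/2}$. These coefficients have variance at most one, so the third event has log-probability
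\[
-O\{D_j(\sqrt{d_j}+\log D_j)\}=-O(d_j^{5/6}).
\]
Letting $v'\uparrow v$ proves (\ref{eq:phi}).

\item Next show that the weight costs only a constant factor. There are $x_0\in\BB$ and $\rho,c>0$ such that $f(x)\ge c$ whenever $\|x-x_0\|_{C^k}<2\rho$. Fix $u'\in(1,u)$, and let
\[
S_j=\{z\in\mathcal E_j:\|z\|^2\le u'd_j\}.
\]
By (\ref{eq:bern}), for large $j$ the event $Z_j\in S_j$ implies $\|g^{(j)}\|_{C^k}<\rho$. The remainder $g-g^{(j)}$ is independent of $Z_j$ under $\mu$, and it converges to $g$ almost surely in $C^k(\TT)$. By full support and Fatou's lemma, $\mu(\|g-g^{(j)}-x_0\|_{C^k}<\rho)$ stays bounded away from zero for large $j$. Hence there is $c'>0$ such that, for all large $j$,
\begin{equation}\label{eq:compare}
P(Z_j\in A)\ge c'\mu(Z_j\in A)\qquad\text{for every Borel set }A\subset S_j .
\end{equation}

\item Finally compare volumes. Let $B$ be a union of $N$ balls of radius $r\delta_j$, where
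\[
N\le\frac12\Big(\frac{u'}{r^2v}\Big)^{d_j/2}.
\]
Projecting orthogonally onto $\mathcal E_j$ shows that $g\in B$ forces $Z_j$ into a union of $N$ Euclidean balls of radius $r\sqrt{vd_j}$. These cover at most half of the volume of $S_j$. Let $A$ be the uncovered part of $S_j$. Then
\[
P(g\notin B)\ge c'\mu(Z_j\in A)
\ge\frac{c'}2\operatorname{vol}(S_j)\,(2\pi)^{-d_j/2}e^{-u'd_j/2}
=\exp\{-d_jI(u')+o(d_j)\},
\]
where the first inequality is (\ref{eq:compare}), the second bounds the Gaussian density on $S_j$ from below, and the equality uses $\operatorname{vol}(S_j)=(2\pi eu')^{d_j/2}e^{o(d_j)}$.

By (\ref{eq:phi}), $C\varphi(\delta_j)=d_jI(u)+o(d_j)$. Since $I(u')<I(u)$, for all large $j$ every such $B$ has $P(g\notin B)>e^{-C\varphi(\delta_j)}$. Therefore
\[
H_P\{r\delta_j,C\varphi(\delta_j)\}\ge\frac{d_j}2\log\frac{u'}{r^2v}-\log2 .
\]
Divide by $\varphi(\delta_j)$, let $j\to\infty$, and then let $u'\uparrow u$.\qedhere
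\end{itemize}
\end{proof}

\subsection{Proof for Theorem \ref{thm:exact} and Corollary \ref{cor:main}}\label{sec:pf-exact}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
\leavevmode
\begin{itemize}
\item First show (i). For each $v\in(0,1)$ there is $u>1$ with $I(u)=CI(v)$. If $r\le1$, Theorem \ref{thm:lower} gives $L(r,C)\ge\log(1/v)/\{2I(v)\}$. This tends to infinity as $v\uparrow1$.

\item Now show (ii). By Theorem \ref{thm:upper}, $L(r,C)\le b+aC$ for every admissible pair with $r(a,b)=r$. We find one such pair for which the reverse inequality holds.

For $0<v<1<u$ put $a=1/(u-1)$ and $b=1/(1-v)$. This pair is admissible exactly when $uv\le1$. By (\ref{eq:rs}),
\[
\log r(a,b)^2=(a+1)\log u+(b-1)\log v=G(u)-G(v),\qquad G(x)=\frac{x\log x}{x-1}.
\]
With $G(1)=1$, the function $G$ is a continuous increasing bijection of $(0,\infty)$ onto itself, and $G(x)-G(1/x)=\log x$.

Start at $(u,v)=(r^2,r^{-2})$, and decrease $u$ and $v$ continuously while keeping $G(u)-G(v)=\log r^2$, until $u$ reaches $1$ or $v$ reaches $0$. Along the way $uv\le1$, and the ratio $I(u)/I(v)$ starts at $C_r$ and tends to $0$. Hence it equals $C$ at some point with $0<v<1<u$. At that point,
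\[
\log\frac{u}{r^2v}=-a\log u-b\log v=2aI(u)+2bI(v),
\]
where the second equality uses $a(u-1)=1$ and $b(v-1)=-1$. Theorem \ref{thm:lower} now gives $L(r,C)\ge b+aC$.

\item Next show (iii). The starting point above corresponds to $a=1/(r^2-1)$ and $b=r^2/(r^2-1)$. So for every $C>0$,
\begin{equation}\label{eq:line}
L(r,C)\le\frac{r^2+C}{r^2-1},\qquad\text{with equality at }C=C_r .
\end{equation}
Since $L(r,C)$ is nondecreasing in $C$, it follows that $L(r,C)\ge r^2/(r^2-1)$ for $C>C_r$.

For a second lower bound, put $x=3(r^2-1)$ and $u=1+x$, and choose $v<1$ with $I(v)=I(u)/C$. The inequality $\log y\ge2(y-1)/(y+1)$ for $y\ge1$ gives $2I(u)\le x^2/(2+x)$ and $\log(u/r^2)\ge x/(2+x)$. By Theorem \ref{thm:lower},
\[
L(r,C)\ge\frac{C\log(u/r^2)}{2I(u)}\ge\frac{C}{3(r^2-1)} .
\]
The two lower bounds together give $(r^2+C)/(r^2-1)\le4L(r,C)$.

\item Finally consider the limits. By (ii), $L(r)\ge1$ and $L(r)\ge L(r,C_r)/C_r$. With (\ref{eq:line}) this gives
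\[
\max\Big\{1,\ \frac{r^2+C_r}{C_r(r^2-1)}\Big\}\le L(r)\le\frac{r^2+1}{r^2-1}.
\]
Since $C_r\to1$ as $r\downarrow1$, both limits follow.\qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:main}]
Let $(a,b)$ attain the minimum in Theorem \ref{thm:exact}(ii) for $C=1$. Apply Theorem \ref{thm:upper} with $t=Cn\eps_n^2$, and let $B_n$ be the resulting union of balls. For $C\ge1$ we have $b+aC\le(a+b)C=L(r)C$. This gives the upper bound, with $c_r=\max\{0,\log(1/a)\}$.

For the converse, the preceding proof provides $v<1<u$ with $I(u)=I(v)$ for which the lower bound in Theorem \ref{thm:lower} exceeds $L$. Put $n_j=\lceil\varphi(\delta_j)/\delta_j^2\rceil$, which is strictly increasing for large $j$, and set $\eps_n=\delta_j$ for $n_j\le n<n_{j+1}$. Choose the finitely many earlier $\eps_n$ large. Then $\varphi(\eps_n)\le n\eps_n^2$ for all $n$. At $n=n_j$ we have $n\eps_n^2=\varphi(\delta_j)+o(1)$, and every set satisfying (\ref{II}) with $C=1$ has
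\[
\log N(r\eps_n,B_n,\|\cdot\|)\ge H_P\{r\delta_j,\varphi(\delta_j)\}.
\]
The right side exceeds $Ln\eps_n^2$ by an amount that tends to infinity with $j$.
\end{proof}

\subsection{Proof for Lemma \ref{lem:key}}\label{sec:pf-lemma}

\begin{proof}
In the notation of Section \ref{sec:flow}, it suffices to show that
\begin{equation}\label{eq:goal}
J(0,s,1)\le J(r^2,0,0)=-b\log Ee^{-U(rZ)/b}
\end{equation}
for every $U$ considered there, with $q=1/a$ in part (a), and with $q=0$ and $s=1$ in part (b). Indeed, every even, convex, Lipschitz function is a uniform limit of such functions, by convolution with $\gamma_t$ as $t\to0$. So (\ref{eq:goal}) extends to $U=j\operatorname{dist}(\cdot,rK)$. As $j\to\infty$, both $e^{-U}$ and $e^{-U/b}$ decrease to the indicator of $rK$, and the lemma follows by monotone convergence.

We prove (\ref{eq:goal}) by joining $(0,s,1)$ to $(r^2,0,0)$ with a path along which $J$ does not decrease. A prime denotes the derivative in the path parameter $\theta$.

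\begin{itemize}
\item First construct the path for part (a), assuming $1<b<a+1$. Consider the system
\begin{equation}\label{eq:ode}
(b-1)x_1'=x_1^2(x_3-x_2),\qquad
a\,x_2'=x_2^2(x_3-x_1),\qquad
(a+1)x_3'=x_3^2(x_2-x_1),
\end{equation}
started at $x_1(0)=r^2(1-1/b)$, $x_2(0)=1$ and $x_3(0)=1+1/a$. By (\ref{eq:order}), $0<x_1<x_2<x_3$ at $\theta=0$. Let $[0,\theta_*)$ be the maximal interval on which the solution exists and keeps this order. All three coordinates increase on it. Moreover,
\begin{equation}\label{eq:conserved}
\begin{aligned}
\frac{b-1}{x_1}-\frac a{x_2}+\frac{a+1}{x_3}&=\frac b{r^2},\\
(b-1)\log x_1-a\log x_2+(a+1)\log x_3&=b\log r^2,
\end{aligned}
\end{equation}
because the left sides have derivative zero by (\ref{eq:ode}), and the identities hold at $\theta=0$ by (\ref{eq:rs}). Define
\[
t_1=b\{x_1-x_1(0)\},\qquad t_2=x_3-x_1,\qquad t_3=a(x_3-x_2).
\]
This path starts at $(0,s,1)$. For $0<\theta<\theta_*$ its coordinates are positive, and $qt_3=x_3-x_2<t_2$.

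\item Next show that the path ends at $(r^2,0,0)$. The second identity in (\ref{eq:conserved}) gives
\[
\log x_3\le b\log r^2-(b-1)\log x_1(0).
\]
So the coordinates have finite positive limits $\bar x_1\le\bar x_2\le\bar x_3$ as $\theta\uparrow\theta_*$. At least two of these limits coincide. If $\theta_*<\infty$ this follows from maximality, and if $\theta_*=\infty$ it holds because the limit is an equilibrium of (\ref{eq:ode}).

Writing $[x]$ for the unit point mass at $x$, consider the signed measure
\[
\omega=(b-1)[\bar x_1]-a[\bar x_2]+(a+1)[\bar x_3]-b[r^2].
\]
It is supported on at most three points. It has total mass zero, and by (\ref{eq:conserved}) it annihilates $1/x$ and $\log x$. The functions $1$, $1/x$ and $\log x$ are linearly independent on any three distinct points, because $\log x$ is a strictly convex function of $1/x$. Hence $\omega=0$.

If $\bar x_3\ne r^2$, the mass of $\omega$ at $\bar x_3$ would be at least $1$, so $\bar x_3=r^2$. If $\bar x_2<\bar x_3$, that mass would be $a+1-b>0$, so $\bar x_2=r^2$. Then $\omega=(b-1)([\bar x_1]-[r^2])$, so $\bar x_1=r^2$. Consequently $(t_1,t_2,t_3)\to(r^2,0,0)$.

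\item Now show that $J$ does not decrease along the path. By (\ref{eq:partials}), using both expressions for $\partial_{t_2}J$,
\begin{align*}
2J'&=x_1'(b\alpha_1-\alpha_2)-x_1'(\alpha_1-\alpha_2)+x_3'(\beta_1-\beta_2)+(x_3'-x_2')(a\beta_1+\beta_2)\\
&=(b-1)x_1'\,\alpha_1+(a+1)x_3'\,\beta_1-a\,x_2'\,(\beta_1+q\beta_2).
\end{align*}
Put $\lambda=(x_3-x_2)/(x_3-x_1)\in(0,1)$ and $\xi_i=1-t_2h_i>0$. Then
\[
x_2=\lambda x_1+(1-\lambda)x_3,\qquad 1-qt_3h_i=\lambda\xi_i+1-\lambda .
\]
By (\ref{eq:bounds}), $\beta_1+q\beta_2\le E\sum_ih_i/(1-qt_3h_i)$. Hence
\[
2J'\ge(x_3-x_1)\,E\sum_ih_i\left[\frac{\lambda x_1^2}{\xi_i}+(1-\lambda)x_3^2-\frac{\{\lambda x_1+(1-\lambda)x_3\}^2}{\lambda\xi_i+1-\lambda}\right]\ge0,
\]
where the first inequality follows from (\ref{eq:bounds}) and (\ref{eq:ode}). The second holds because $h_i\ge0$ and each bracket is nonnegative by the Cauchy--Schwarz inequality.

By the continuity of $J$, this proves (\ref{eq:goal}) for $1<b<a+1$. For fixed $U$, both sides of (\ref{eq:goal}) are continuous in $(a,b)$, so it holds for all admissible pairs. This proves part (a).

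\item Finally show part (b). Take $b=1$ in (\ref{eq:goal}) and let $a\to\infty$. Then $q\to0$, $s\to1$ and $r^2\to e$, which gives the case $(b,r)=(1,\sqrt e)$.

For the other case take $q=0$, $b=4/3$, and the straight path
\[
(t_1,t_2,t_3)=(2\theta,\,1-\theta,\,1-\theta),\qquad0\le\theta\le1,
\]
from $(0,1,1)$ to $(2,0,0)$. For $0<\theta<1$,
\begin{align*}
2J'&=2\Big(\alpha_1-\frac34\alpha_2\Big)-(\beta_1-\beta_2)-\beta_1
=\frac12(\alpha_1-\beta_1-\beta_2)\\
&\ge\frac12E\sum_ih_i\Big(\frac1{1-t_2h_i}-1-t_2h_i\Big)\ge0,
\end{align*}
where the second equality uses $\alpha_2=\alpha_1-\beta_1+\beta_2$, and the first inequality is (\ref{eq:bounds}) with $t_3=t_2$. This gives (\ref{eq:goal}) for $(b,r)=(4/3,\sqrt2)$.\qedhere
\end{itemize}
\end{proof}

\end{document}
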